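\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DLR}{DLR_w(T)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Dynamic Local Regret with Short Steps\\ for Non-convex Online Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamic local regret of forecasters whose parameters change little from one round to the next. The losses are bounded, smooth and non-convex, and they may drift arbitrarily. Aydore, Zhu and Foster stated the bound $T(8\beta M+\sigma^2)/W$ for time-smoothed SGD, where $W$ is the total weight of the window. That statement is false, and randomizing the update cannot repair it. Among all forecasters that take steps of SGD size and compute gradients only near their current parameters, the optimal dimension-free regret is $\Theta(T/W^{2/3})$. We then give an algorithm that runs a chain of momentum vectors and commits to one random link. Against any loss sequence fixed in advance, it takes steps of SGD size and has expected regret at most $T(8\beta M+\frac23\sigma^2)/W$. Finally, for exact gradients we determine the dimension-free minimax regret, up to universal constants, for every window, every step length, and every limit on the distance at which gradients may be computed.
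\end{abstract}

\section{Introduction}

The aim of this paper is to find out how well a slowly changing non-convex model can be kept calibrated when its environment drifts. A deployed forecasting model is updated whenever data arrive. Its users want the updates to remove systematic errors, and they also want today's model to resemble yesterday's.

\citet{aydore} measure systematic error by the \emph{dynamic local regret}. It averages recent gradients, each taken at the parameters that were in use when its loss was incurred. A small average means that, to first order, no common shift of the recent parameters would have helped. Their main result (Theorem 3.4) concerns $\beta$-smooth losses bounded by $M$, with gradient noise of variance $\sigma^2$. It asserts that time-smoothed SGD with learning rate $1/\beta$ satisfies
\begin{equation}\label{eq:claim}
\DLR\le \frac{T}{W}\,(8\beta M+\sigma^2)
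\end{equation}
as the discount factor $\alpha$ tends to $1$. Nothing is assumed about the drift.

The last step of their proof passes to the limit in $(2-\alpha^w+\alpha^{w-1})/(1-\alpha)$, which diverges, and a short example in Section~\ref{sec:stable} shows that the assertion fails. We show that a different algorithm with equally short steps, up to a constant, does satisfy \eqref{eq:claim} in expectation. We also show what any such algorithm has to do: it must evaluate the loss far from the parameters it deploys.

\medskip\noindent
\textbf{Related Work:} Local regret originates with \citet{hazan}, who evaluate all the losses in the window at the current point. \citet{jia} obtain the rate $\Theta(T/W^2)$ for a bilevel measure of that kind. These results do not control gradients at past iterates. The measure of \citet{aydore} was carried over to bilevel problems by \citet{lin} and \citet{bohne}. Their bounds add to $T/W$ the total variation of the losses, which can be linear in $T$. Without a window, limits on the variation are unavoidable \citep{guan,hallak}. The full-horizon average of the played gradients is studied under the name gradient equilibrium \citep{angelopoulos,lee}. There, gradient descent succeeds under a restorativity condition, which bounded losses need not satisfy. We know of no earlier minimax rate for dynamic local regret under a limit on the step length.

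Several of our tools are borrowed. Chains of online learners, each starting from the output of its predecessor, appear in \citet{streeter}, \citet{beygelzimer} and \citet{chen}. \citet{mitra} play a random intermediate point of such a chain to bound a Frank--Wolfe gap for non-convex losses. Reusing one random draw to keep decisions stable goes back to \citet{kalai}. Our one-gradient algorithm follows the approachability method of \citet{blackwell}. It uses the device of \citet{cutkosky}, who sample a point on a segment chosen by an online learner; see also \citet{zhang}. Hiding information behind flat regions is standard in oracle lower bounds \citep{carmon}.

\medskip\noindent
\textbf{Our Contributions:}
\begin{itemize}
\item We prove \eqref{eq:claim} in expectation for a new algorithm, for every $\alpha\in(0,1]$ and with a smaller noise term. The algorithm uses $O(W)$ gradients per round and takes steps of SGD size. It can also be run on top of any other forecaster at a small cost in loss (Theorem~\ref{thm:chain}).
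\item With steps of the same size and one stochastic gradient per round, taken at the deployed parameters, we obtain regret $O(T/W^{2/3})$ (Theorem~\ref{thm:ramp}).
\item We prove matching lower bounds for all randomized algorithms. The better of our two algorithms is minimax optimal for every step length and every query distance (Theorem~\ref{thm:minimax} and Table~\ref{tab:rates}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Query distance $r$ & Minimax regret & Attained by\\
\midrule
$0\le r\le W^{1/3}$ & $\Theta(\beta MT/W^{2/3})$ & Algorithm~\ref{alg:ramp}\\
$W^{1/3}\le r\le W^{1/2}$ & $\Theta(\beta MT/r^2)$ & Algorithm~\ref{alg:chain}\\
$r\ge W^{1/2}$ & $\Theta(\beta MT/W)$ & Algorithm~\ref{alg:chain}\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:minimax} at the step length of SGD with learning rate $1/\beta$, when the Lipschitz bound is at least $\sqrt{2\beta M}$. Distances are in units of $\sqrt{M/(2\beta)}$.}
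\label{tab:rates}
\end{table}

\section{Setting}

In round $t=1,\dots,T$ the learner plays $x_t\in\R^d$ and afterwards gets access to the loss $f_t$. A loss is \emph{admissible} if $|f|\le M$, $f$ is $L$-Lipschitz, and $\nabla f$ is $\beta$-Lipschitz, where $M,L,\beta>0$. These are the assumptions of \citet{aydore}. Smoothness gives $f(x+g/\beta)-f(x-g/\beta)\ge\|g\|^2/\beta$ for $g=\nabla f(x)$. Hence all gradients have norm at most
\[
G\triangleq\min\{L,\sqrt{2\beta M}\}.
\]
The sequence $f_1,\dots,f_T$ is fixed in advance. It may depend on the algorithm, but not on its random choices. Each call to the stochastic gradient $\hat\nabla f(x)$ uses a fresh independent seed. For fixed $f$ and $x$ the result is unbiased and has variance at most $\sigma^2$.

We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The letters $c$ and $C$ denote positive universal constants.

\subsection{Dynamic Local Regret}

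Fix an integer $w\ge1$ and $\alpha\in(0,1]$. Let $a_i=\alpha^i$ for $0\le i<w$, let $a_i=0$ for $i\ge w$, and put $W=\sum_i a_i$.

\begin{defn}[\citealp{aydore}]
With $g_t=\nabla f_t(x_t)$ for $t\ge1$ and $g_t=0$ for $t\le0$,
\[
\DLR\triangleq\sum_{t=1}^T\Big\|\frac1W\sum_{i\ge0}a_i\,g_{t-i}\Big\|^2 .
\]
\end{defn}

Every learner has $\DLR\le TG^2$. Most of the weight lies on the last $\tau\triangleq\lceil4W\rceil\le5W$ rounds:
\begin{equation}\label{eq:tail}
\sum_{i<\tau}a_i\ge\tfrac34W .
\end{equation}
This is clear if $\tau\ge w$. Otherwise $\tau\alpha^\tau\le W$, so the remaining weight is at most $\alpha^\tau W\le W/4$.

\subsection{Learners with Short Steps}\label{sec:stable}

\begin{defn}
Let $\delta>0$, $R\in[0,\infty]$ and $q\in\mathbb N$. A \emph{$(\delta,R,q)$-learner} is a randomized algorithm that obeys the following rules on every admissible sequence. After playing $x_t$, it makes at most $q$ adaptive queries. A query names a round $s\le t$ and a point $x$ with $\|x-x_t\|\le R$, and returns $f_s(x)$ and $\nabla f_s(x)$. The learner then chooses $x_{t+1}$ with $\|x_{t+1}-x_t\|\le\delta$. The distribution of $x_1$ is unrestricted.
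\end{defn}

The natural unit of length is $M/G$, so we set
\[
k\triangleq\frac{M}{G\delta},\qquad r\triangleq\frac{GR}{M}.
\]
Thus $k$ is the number of rounds needed to travel one unit, and $r$ is the query distance in these units. With exact gradients and learning rate $1/\beta$, both time-smoothed SGD updates considered by \citet{aydore} have $\delta=G/\beta$ and $R=0$. If $L\ge\sqrt{2\beta M}$, this means $k=1/2$.

\medskip\noindent
\textbf{A Toy Example.} The classical obstruction to deterministic calibration \citep{oakes} applies here. Given a deterministic learner, simulate it and define recursively
\begin{equation}\label{eq:toy}
f_t(x)=\tfrac M2\sin\big(G\ip{e_1}{x-x_t}/M\big).
\end{equation}
These losses are admissible, and $g_t=Ge_1/2$ in every round. For $T\ge10W$, \eqref{eq:tail} gives
\[
\DLR\ge\tfrac T2\big(\tfrac38G\big)^2\ge TG^2/15 .
\]
For large $W$ this contradicts \eqref{eq:claim} with $\sigma=0$. The limit $\alpha\to1$ is covered too: build the losses for $\alpha=1$, and note that on fixed losses the regret of time-smoothed SGD is continuous in $\alpha$.

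The example has two more consequences. A mixture of $N$ deterministic learners has worst-case expected regret at least $TG^2/(15N)$, because we can simulate its most likely member. Also, losses allowed to depend on the realized $x_{t-1}$ could be centered there. If $k\ge1$, the first coordinate of $g_t$ would then be at least $G\cos(1)/2$ for all $t\ge2$. So for short steps it is necessary to assume that the losses do not react to the learner's random choices.

\subsection{Chained Momentum and Ramped Momentum}

Algorithm~\ref{alg:chain} maintains a chain of models attached to an \emph{anchor} $z_t$. The anchor is any deterministic sequence with $z_t$ available before round $t$, such as the output of another forecaster. The default is $z_t=0$. Each model keeps a momentum of its own gradients, and that momentum displaces the \emph{next} model. As a result, the changes in loss telescope along the chain within a single round, and $f_t$ is never compared with $f_{t+1}$.

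\begin{algorithm}[H]
\caption{Chained Momentum}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE learning rate $\eta>0$, integer $N\ge\beta\eta W$, anchor $(z_t)$
\STATE Set $\rho=\frac{W-1}{W+1}$ and $v_1^1=\dots=v_1^N=0$. Draw $I$ uniformly from $\{1,\dots,N\}$, once.
\FOR{$t=1,\dots,T$}
\STATE Set $x_t^1=z_t$ and $x_t^{i+1}=x_t^i-\frac{\eta}{N}v_t^i$ for $i=1,\dots,N$. Play $x_t=x_t^I$.
\STATE Set $v_{t+1}^i=\rho\big(v_t^i+\hat\nabla f_t(x_t^i)\big)$ for $i=1,\dots,N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:ramp} sees only a stochastic gradient at the point it plays. It divides time into blocks $B_j=\{(j-1)b+1,\dots,jb\}$ and uses the ramps
\[
\varphi_j(t)=\max\{0,\,1-\dist(t,B_j)/b\}.
\]
The random displacement for block $j$ is switched on during block $j-1$ and off during block $j+1$. Directions are used with a delay, which keeps the random size of this displacement independent of every direction in use during block $j$. We write $\Pi$ for the projection onto the unit ball.

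\begin{algorithm}[H]
\caption{Ramped Momentum}\label{alg:ramp}
\begin{algorithmic}[1]
\REQUIRE step length $\delta>0$
\STATE Set $b=\lceil(k^2W)^{1/3}\rceil$, $D=\delta b/2$, $\Gamma=G+\sigma/\sqrt b$, $\gamma=\sqrt{b/W}/\Gamma$, and $p_j=0$ for $j\le0$.
\STATE Let $s_0,s_1,\dots$ be independent and uniform on $[0,1]$.
\FOR{$j=1,2,\dots$, until round $T$}
\STATE For $t\in B_j$, play $x_t=-D\sum_{l=j-1}^{j+1}\varphi_l(t)\,s_l\,p_{l-3}$ and observe $\hat\nabla f_t(x_t)$.
\STATE Set $y_j=\frac1b\sum_{t\in B_j}\hat\nabla f_t(x_t)$ and $p_j=\Pi(p_{j-1}+\gamma y_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Results}

We analyze the two algorithms in turn and then show that together they cannot be improved. All proofs are in the appendix. The first lemma replaces the truncated window by an ordinary momentum.

\begin{lemma}\label{lem:filter}
Let $\rho=\frac{W-1}{W+1}$. For any vectors $g_1,\dots,g_T$, put $m_t=\rho m_{t-1}+g_t$, with $g_t=m_t=0$ for $t\le0$. Then
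\[
\sum_{t=1}^T\Big\|\frac1W\sum_{i\ge0} a_ig_{t-i}\Big\|^2\le\frac{2(1-\rho^2)}{W}\sum_{t=1}^T\|m_t\|^2 .
\]
\end{lemma}

For Algorithm~\ref{alg:chain}, let $m_t^i=\rho m_{t-1}^i+\nabla f_t(x_t^i)$, with $m_0^i=0$, be the noise-free momentum of model $i$. Put
\[
\lambda\triangleq\frac{\beta\eta W}{4N}\le\frac14,\qquad \mu\triangleq(1-\lambda)(1-\rho^2).
\]
The next lemma says that this momentum can stay large only if the next model has a lower loss.

\begin{lemma}\label{lem:link}
For all $t\le T$ and $i\le N$,
\[
\E\|m_t^i\|^2\le(1-\mu)\,\E\|m_{t-1}^i\|^2+G^2+\lambda\sigma^2+\frac{2N}{\eta}\,\E\big[f_t(x_t^i)-f_t(x_t^{i+1})\big].
\]
\end{lemma}

The loss can fall by at most $2M$ along the whole chain, which leads to our first theorem.

\begin{thm}\label{thm:chain}
For every $d$, $T$, $w$, $\alpha\in(0,1]$ and every admissible sequence, Algorithm~\ref{alg:chain} satisfies
\begin{align}
\E\,\DLR&\le\frac{8T}{3W}\Big(G^2+\frac{4M}{\eta}+\lambda\sigma^2\Big),\label{eq:reg}\\
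\|x_{t+1}-x_t\|_{L^2}&\le\|z_{t+1}-z_t\|+\eta\big(2G+\sigma/\sqrt N\big),\label{eq:step}\\
\E\sum_{t=1}^Tf_t(x_t)&\le\sum_{t=1}^Tf_t(z_t)+\frac{\eta T}{4}(G^2+\lambda\sigma^2).\label{eq:loss}
\end{align}
If $\sigma=0$, the step bound holds for every value of $I$. If also $\eta\le M/G^2$, all queries in round $t$ lie within $\sqrt{2\eta MW}$ of $x_t$.

In particular, for any $\sigma$, the choice $\eta=4/\beta$ and $N=\lceil4W\rceil$ gives
\[
\E\,\DLR\le\frac TW\Big(8\beta M+\frac23\sigma^2\Big).
\]
\end{thm}

With exact gradients, this last choice is a mixture of $\lceil4W\rceil$ deterministic learners. By the toy example, that number has the least possible order when $G^2$ is of order $\beta M$.

A small average gradient does not by itself imply a small loss, which is the reason for proving \eqref{eq:loss}. For instance, $\eta=1/(\beta\sqrt W)$ turns any anchor into a forecaster whose regret per round and excess loss per round are both $O(W^{-1/2})$.

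We next turn to a single gradient per round. Here we first bound the gradient sum over an interval.

\begin{lemma}\label{lem:interval}
For Algorithm~\ref{alg:ramp} and every interval $J\subseteq\{1,\dots,T\}$ of at most $\ell$ rounds,
\[
\Big\|\sum_{t\in J}g_t\Big\|_{L^2}\le2bG+\sigma\sqrt\ell+\frac{2b}{\gamma}+\ell\Big(\frac{2M}{D}+3\gamma\Gamma^2\Big)+\Gamma\sqrt{3b\ell}.
\]
\end{lemma}

\begin{thm}\label{thm:ramp}
For every $d$, $T$, $w$, $\alpha\in(0,1]$ and every admissible sequence, all steps of Algorithm~\ref{alg:ramp} have length at most $\delta$, and
\[
\E\,\DLR\le CT\Big(\frac{G^2+\sigma^2}{W}+G^2\Big(\frac kW\Big)^{2/3}\Big).
\]
\end{thm}

The exponent $2/3$ comes from a dilemma that the losses can impose. In each block they show the learner a fresh gradient direction, and which direction it sees depends on its first coordinate. A learner that ignores the direction accumulates gradient along it for the whole block. A learner that moves along it shows, by its position, roughly where its first coordinate was. The same fixed loss then gives it a positive slope in that coordinate, and these slopes add up over the window. The two outcomes give the two terms in part (b) below.

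\begin{lemma}\label{lem:hard}
Let $T\ge10W$, let $b\in\{1,\dots,\tau\}$, and let $D\ge1$. There is $d_0=d_0(w,b,D,q)$ such that the following holds for every $(\delta,R,q)$-learner in dimension $d\ge d_0$.
\begin{enumerate}
\item[(a)] If $b-1\le k$, some admissible sequence gives $\E\,\DLR\ge cTG^2\,b/W$.
\item[(b)] If $r+(b-1)/k\le D$, some admissible sequence gives $\E\,\DLR\ge cTG^2\min\{b/W,\,D^{-2}\}$.
\end{enumerate}
\end{lemma}

\begin{thm}[Minimax dynamic local regret]\label{thm:minimax}
Fix $M,L,\beta,w,\alpha,\delta,R$ and $T\ge10W$. With the conventions $1/0=\infty$ and $1/\infty=0$, put
\[
\Phi\triangleq\min\bigg\{1,\ \frac{1+k}{W}+\min\Big\{\Big(\frac kW\Big)^{2/3},\ \frac1{r^2}\Big\}\bigg\}.
\]
\begin{enumerate}
\item[(i)] In every dimension there is a $(\delta,R,q)$-learner with $q\le\lceil\beta MW/G^2\rceil$ that has $\E\,\DLR\le CTG^2\Phi$ on all admissible sequences. If $r\le(W/k)^{1/3}$, one query per round, at $x_t$, suffices.
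\item[(ii)] For every $q$ there is $d_0$, independent of $T$, such that every $(\delta,R,q)$-learner in dimension $d\ge d_0$ has $\E\,\DLR\ge cTG^2\Phi$ on some admissible sequence.
\end{enumerate}
\end{thm}

The constant in (ii) does not depend on $q$, and the proof still applies when queries return derivatives of all orders. So larger batches, second-order information and re-evaluation of old losses do not help. To reach the rate $TG^2/W$, a learner needs either its step length or its query distance to be at least of order $\sqrt W\,M/G$.

\section{Conclusion}

Under arbitrary drift, the rate $T/W$ for dynamic local regret is compatible with steps of SGD size, provided that the learner randomizes and computes gradients at distant models. With gradients only at the deployed model, the optimal rate is $T/W^{2/3}$. Our minimax theorem concerns exact gradients and the worst case over the dimension. We have not determined the rate in a fixed low dimension, the optimal dependence on $\sigma$, or the least number of distant queries that suffices for $T/W$.

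\appendix

\section{Proof of Lemma \ref{lem:filter}}

\begin{proof}
Let $A(\zeta)=\sum_ia_i\zeta^i$ and $|\zeta|=1$. Then $|A(\zeta)|\le W$. Since $a_i$ decreases from $1$ to $0$, also $|(1-\zeta)A(\zeta)|\le2$. The identity $|1-\rho\zeta|^2=(1-\rho)^2+\rho|1-\zeta|^2$ gives
\[
|(1-\rho\zeta)A(\zeta)|^2\le(1-\rho)^2W^2+4\rho=\frac{8W^2-4}{(W+1)^2}\le2W(1-\rho^2),
\]
where we used $1-\rho^2=4W/(W+1)^2$.

Extend $m_1,\dots,m_T$ by zeros. Because $g_t=m_t-\rho m_{t-1}$ for $t\le T$, the sums $\sum_ia_ig_{t-i}$ with $t\le T$ are entries of the convolution of $(m_t)$ with the coefficients of $(1-\rho\zeta)A(\zeta)$. Apply Parseval's identity and divide by $W^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:link}}

\begin{proof}
We will use
\begin{equation}\label{eq:rho}
\frac{\rho^2}{1-\rho^2}=\frac{(W-1)^2}{4W}\le\frac W4 .
\end{equation}
Write $g_t^i=\nabla f_t(x_t^i)$ and $\xi_t^i=\hat\nabla f_t(x_t^i)-g_t^i$. Then
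\[
v_t^i=\rho m_{t-1}^i+n_t^i,\qquad n_t^i\triangleq\sum_{s<t}\rho^{t-s}\xi_s^i .
\]
Let $\mathcal G_i$ be generated by the seeds of models $1,\dots,i-1$ in all rounds. The whole trajectory $(x_t^i)_t$ is $\mathcal G_i$-measurable, and hence so are $g_t^i$ and $m_t^i$. Given $\mathcal G_i$, the errors $\xi_1^i,\xi_2^i,\dots$ are independent and centered, with variance at most $\sigma^2$. With \eqref{eq:rho} this gives
\[
\E\ip{g_t^i}{v_t^i}=\rho\,\E\ip{g_t^i}{m_{t-1}^i},\qquad
\E\|v_t^i\|^2\le\frac W4\Big((1-\rho^2)\E\|m_{t-1}^i\|^2+\sigma^2\Big).
\]
By smoothness,
\[
f_t(x_t^{i+1})\le f_t(x_t^i)-\frac\eta N\ip{g_t^i}{v_t^i}+\frac{\beta\eta^2}{2N^2}\|v_t^i\|^2 .
\]
Multiplying by $2N/\eta$ and taking expectations, we get
\[
2\rho\,\E\ip{g_t^i}{m_{t-1}^i}\le\frac{2N}\eta\E\big[f_t(x_t^i)-f_t(x_t^{i+1})\big]+\lambda(1-\rho^2)\E\|m_{t-1}^i\|^2+\lambda\sigma^2 .
\]
Insert this into the expectation of $\|m_t^i\|^2=\rho^2\|m_{t-1}^i\|^2+2\rho\ip{g_t^i}{m_{t-1}^i}+\|g_t^i\|^2$. The lemma follows because $\rho^2+\lambda(1-\rho^2)=1-\mu$.
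\end{proof}

\section{Proof of Theorem \ref{thm:chain}}

\begin{proof}
The chain evolves independently of $I$. Put $K=G^2+4M/\eta+\lambda\sigma^2$ and $\mathcal E_t=\frac1N\sum_i\E\|m_t^i\|^2$.

\emph{Regret.} Average Lemma~\ref{lem:link} over $i$. The loss differences sum to $f_t(x_t^1)-f_t(x_t^{N+1})\le2M$, so $\mathcal E_t\le(1-\mu)\mathcal E_{t-1}+K$. Since $\mathcal E_0=0$, we have $\mathcal E_t\le K/\mu$ for all $t$. Lemma~\ref{lem:filter}, applied to model $I$, gives
\[
\E\,\DLR\le\frac{2(1-\rho^2)}{W}\cdot\frac{TK}{\mu}=\frac{2TK}{(1-\lambda)W}\le\frac{8TK}{3W}.
\]
This is \eqref{eq:reg}. For $\eta=4/\beta$ we have $K\le3\beta M+\sigma^2/4$, which gives the last claim of the theorem.

\emph{Steps.} We have $x_t=z_t-\frac\eta N\sum_{i<I}v_t^i$ and
\[
v_{t+1}^i-v_t^i=\rho\big(g_t^i-(1-\rho)m_{t-1}^i\big)+\big(\rho\xi_t^i-(1-\rho)n_t^i\big).
\]
The first term has norm at most $2G$, because $\|m_{t-1}^i\|\le G/(1-\rho)$. The second has second moment at most
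\[
\rho^2\sigma^2\Big(1+\frac{(1-\rho)^2}{1-\rho^2}\Big)=\frac{2\rho^2\sigma^2}{1+\rho}\le\sigma^2 .
\]
It is $\mathcal G_{i+1}$-measurable and centered given $\mathcal G_i$, so these terms are orthogonal for different $i$. This proves \eqref{eq:step} conditionally on each value of $I$.

\emph{Loss.} Sum Lemma~\ref{lem:link} over $t$. Since $\sum_t\big(\E\|m_t^i\|^2-(1-\mu)\E\|m_{t-1}^i\|^2\big)\ge0$,
\[
\E\sum_t\big(f_t(x_t^{i+1})-f_t(x_t^i)\big)\le\frac{\eta T}{2N}(G^2+\lambda\sigma^2).
\]
Sum over $i<I$ and use $\E[I-1]\le N/2$ to get \eqref{eq:loss}.

\emph{Query distance.} If $\sigma=0$, the chain is deterministic and $v_t^i=\rho m_{t-1}^i$. By Cauchy--Schwarz and \eqref{eq:rho}, its total length satisfies
\[
\Big(\frac\eta N\sum_i\|v_t^i\|\Big)^2\le\eta^2\rho^2\mathcal E_{t-1}\le\frac{\eta^2\rho^2K}{\mu}\le\frac{\eta^2WK}{3}.
\]
If $\eta\le M/G^2$, then $\eta K\le5M$, and the right side is at most $2\eta MW$.
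\end{proof}

\section{Proof of Lemma \ref{lem:interval}}

\begin{proof}
Let $\mathcal H_j$ be generated by the $s_l$ with $l\le j+1$ and by the seeds used in blocks up to $j$. Put $y_j=0$ for $j\le0$. Then $y_j$ and $p_j$ are $\mathcal H_j$-measurable. The gradient errors are martingale differences, so $\E[\|y_j\|^2\mid\mathcal H_{j-1}]\le\Gamma^2$.

Fix $t\in B_j$ and condition on $\mathcal H_{j-2}$ and $s_{j+1}$. This fixes $p_{j-4},p_{j-3},p_{j-2},s_{j-1}$ and $s_{j+1}$, and leaves $s_j$ uniform. Since $\varphi_j(t)=1$, we have $x_t=x'-Ds_jp_{j-3}$ for a fixed point $x'$. The conditional mean of $\ip{g_t}{p_{j-3}}$ is therefore
\[
\int_0^1\ip{\nabla f_t(x'-Dsp_{j-3})}{p_{j-3}}\,ds=\frac{f_t(x')-f_t(x'-Dp_{j-3})}{D}\le\frac{2M}{D}.
\]
By unbiasedness, $\E[\ip{y_j}{p_{j-3}}\mid\mathcal H_{j-3}]\le2M/D$.

Put $Z_j=\ip{y_j}{p_j}$. Projection is non-expansive, so $\|p_j-p_{j-3}\|\le\gamma(\|y_j\|+\|y_{j-1}\|+\|y_{j-2}\|)$. Cauchy--Schwarz now gives
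\begin{equation}\label{eq:Z}
\E[Z_j\mid\mathcal H_{j-3}]\le\frac{2M}{D}+3\gamma\Gamma^2,\qquad\E Z_j^2\le\Gamma^2 .
\end{equation}
The variables $Z_j-\E[Z_j\mid\mathcal H_{j-3}]$ are martingale differences within each residue class of $j$ modulo $3$. Hence a sum of $n$ consecutive ones has $L^2$ norm at most $\Gamma\sqrt{3n}$.

For every $u$ in the unit ball, the projection satisfies $\ip{p_{j-1}+\gamma y_j-p_j}{u-p_j}\le0$. Therefore
\[
\ip{y_j}{u}-Z_j\le\frac{\|u-p_{j-1}\|^2-\|u-p_j\|^2}{2\gamma}.
\]
Sum over $n$ consecutive blocks and maximize over $u$. On every sample path, $\|\sum_jy_j\|\le2/\gamma+\sum_jZ_j$. By \eqref{eq:Z},
\begin{equation}\label{eq:blocks}
\Big\|\sum_jy_j\Big\|_{L^2}\le\frac2\gamma+n\Big(\frac{2M}D+3\gamma\Gamma^2\Big)+\Gamma\sqrt{3n}.
\end{equation}

The interval $J$ consists of $n\le\ell/b$ full blocks and at most $2b$ other rounds. The other rounds contribute at most $2bG$. Over the full blocks, $\sum_tg_t$ differs from $b\sum_jy_j$ by a sum of gradient errors with $L^2$ norm at most $\sigma\sqrt\ell$. Multiplying \eqref{eq:blocks} by $b$ completes the proof.
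\end{proof}

\section{Proof of Theorem \ref{thm:ramp}}

\begin{proof}
On $B_j$ the ramps $\varphi_l$ with $|l-j|\ge2$ vanish, so $x_t=-D\sum_{l\ge0}\varphi_l(t)s_lp_{l-3}$ for all $t$. Between consecutive rounds at most two ramps change, each by $1/b$. Each step thus has length at most $2D/b=\delta$.

If $k>W$, the regret bound follows from $\DLR\le TG^2$. Assume $k\le W$, so that $b\le2W$. The numbers $\pi_\ell=a_{\ell-1}-a_\ell$, for $\ell\ge1$, form a probability distribution with mean $W$, and
\[
\sum_ia_ig_{t-i}=\sum_\ell\pi_\ell\sum_{i<\ell}g_{t-i}.
\]
Apply Lemma~\ref{lem:interval} to each inner sum, and use $\sum_\ell\pi_\ell\sqrt\ell\le\sqrt W$. Substituting the values of $\gamma$ and $D$ gives
\[
\Big\|\frac1W\sum_ia_ig_{t-i}\Big\|_{L^2}\le\frac{2bG}{W}+\frac{\sigma+(5+\sqrt3)(G\sqrt b+\sigma)}{\sqrt W}+\frac{4Gk}{b}.
\]
Since $b\le2W$, the square of the right side is at most $C(G^2b/W+\sigma^2/W+G^2k^2/b^2)$. Finally, $b/W\le1/W+(k/W)^{2/3}$ and $k^2/b^2\le(k/W)^{2/3}$. Sum over $t$.
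\end{proof}

\section{Proof of Lemma \ref{lem:hard}}

\begin{proof}
If $|f|\le1$, $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1/2$, then $x\mapsto Mf(Gx/M)$ is admissible. We may therefore work with such functions, with step length $1/k$ and query distance $r$, and multiply the regret by $G^2$ at the end. We construct a random loss sequence that is independent of the learner. A lower bound on its average regret then holds for at least one realization.

\medskip\noindent\emph{Step 1: a function of two variables.}
Write $[z]=\dist(z,8\mathbb Z)$. Fix smooth functions $\chi,S,\psi$ on $\R$ as follows:
\begin{itemize}
\item $\chi$ is $8$-periodic with values in $[0,1]$, equals $1$ when $[z]\le1/2$, and vanishes when $[z]\ge1$;
\item $S$ is $8$-periodic, $|S|\le4$, and $S(z)=z$ on $[-3,3]$;
\item $\psi$ is non-decreasing, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
\end{itemize}
With $\varepsilon=1/(32\sup|\chi'|)$, define
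\[
F(z,h)=\varepsilon\chi(z)\tanh h+(4+S(z))\,\psi(h)-(4-S(z))\,\psi(-h).
\]
The definition and direct differentiation give
\begin{align}
\partial_hF(z,h)&\ge\varepsilon\chi(z)/\cosh^2h\ge0&&\text{everywhere},\label{eq:Fh}\\
\partial_zF(z,h)&\ge-\tfrac1{32}+\mathbf 1\{|h|\ge2\}&&\text{if }[z]\le3,\label{eq:Fz}\\
F(z,h)&=0&&\text{on the open set }\{[z]>1,\ |h|<1\}.\label{eq:F0}
\end{align}

\medskip\noindent\emph{Step 2: the losses.}
Choose an integer $n\ge(4D)^4$ so large that
\begin{equation}\label{eq:n}
8\Big(e^{-n/8}+2\big(1+b(q+1)\big)e^{-\sqrt n/2}\Big)\le\frac1{2w},
\end{equation}
and put $d_0=1+8wn$. A point has one distinguished coordinate $x^0$ and $w$ groups of further coordinates. Each group consists of eight vectors in $\R^n$. The losses ignore any remaining coordinates.

Divide time into blocks of $b$ rounds, and let the blocks use the groups in cyclic order. For a given block, call the vectors of its group $y_0,\dots,y_7$. Draw fresh independent phases $\theta_{j,i}$, uniform on $[0,2\pi]$, and set
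\[
h_j(y)=n^{-3/4}\sum_{i=1}^n\sin\big(n^{1/4}y^{(i)}+\theta_{j,i}\big),\qquad
f(x)=\sum_{j=0}^7F\big(x^0/D-j,\ h_j(y_j)\big).
\]
Everywhere, $\|\nabla h_j\|\le1$ and $\|\nabla^2h_j\|\le n^{-1/4}$. The function $F$ and its first two derivatives are bounded, and $D\ge1$. Hence $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most a universal constant $C_0$, and this remains true if some of the eight terms are deleted. Every loss in the block is $f/(2C_0)$. We drop the factor $1/(2C_0)$ below, since it only affects $c$.

For a fixed $y$, the value $h_j(y)$ is a sum of $n$ independent centered terms bounded by $n^{-3/4}$. Also, $\|\nabla h_j(y)\|^2$ is an average of $n$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big(|h_j(y)|\ge1\big)\le2e^{-\sqrt n/2},\qquad\Pr\big(\|\nabla h_j(y)\|<\tfrac12\big)\le e^{-n/8}.
\end{equation}

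\medskip\noindent\emph{Step 3: most blocks are good.}
Fix a block, and condition on the learner's randomness and on the phases of all earlier blocks. This determines the first point $\bar x$ played in the block. In case (a), all points played in the block are within $1\le D$ of $\bar x$. In case (b), all points played or queried are within $D$ of $\bar x$.

Call an index $j$ \emph{far} if $[\bar x^0/D-j]>2$, and \emph{near} otherwise. Call the block \emph{good} if
\begin{enumerate}
\item[(G1)] $|h_j(\bar y_j)|<1$ and $\|\nabla h_j(\bar y_j)\|\ge1/2$ for all $j$; and
\item[(G2)] in case (b) only, $|h_j(y_j)|<1$ for all far $j$ at all points played or queried during the block.
\end{enumerate}
Inequality \eqref{eq:hoeff} applies directly to (G1). For (G2), simulate the learner on this block with the far terms deleted from $f$. The simulation produces at most $b(q+1)$ points, and they do not depend on the far phases. By \eqref{eq:hoeff}, with probability at least $1-16b(q+1)e^{-\sqrt n/2}$ they all have $|h_j(y_j)|<1$ for every far $j$.

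On this event the true run equals the simulation, by induction over the queries. Indeed, if the runs agree so far, they make the same next query. If it concerns an earlier block, the answers are equal. Otherwise, the query point is within $D$ of $\bar x$, so $[x^0/D-j]>1$ for every far $j$. By \eqref{eq:F0} the far terms vanish in a neighborhood of the point, and the answers are again equal.

By \eqref{eq:n}, each block is therefore good with probability at least $1-1/(2w)$.

\medskip\noindent\emph{Step 4: gradients in a good block.}
For a point $x$ played in a good block, choose $j_*$ with $[x^0/D-j_*]\le1/2$. This index is near. Call the round \emph{quiet} if $|h_{j_*}(y_{j_*})|<2$, and \emph{exposed} otherwise. In case (a) every round is quiet, by (G1) and because $h_{j_*}$ is $1$-Lipschitz.

Let $u_j=\nabla h_j(\bar y_j)/\|\nabla h_j(\bar y_j)\|$. Let $U\in\R^d$ be the unit vector that equals $(u_0,\dots,u_7)/\sqrt8$ on the block's group and is zero elsewhere. At each point played in the block,
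\[
\ip{\nabla h_j(y_j)}{u_j}\ge\tfrac12-Dn^{-1/4}\ge\tfrac14\qquad\text{for all }j.
\]
By \eqref{eq:Fh}, all eight terms contribute non-negatively to $\ip{\nabla f(x)}{U}$. Keeping only the term $j_*$, we get
\begin{equation}\label{eq:quiet}
\ip{\nabla f(x)}{U}\ge c_1\mathbf 1\{\text{quiet}\},\qquad c_1=\frac{\varepsilon}{4\sqrt8\cosh^22}.
\end{equation}
In case (b), the far terms have zero gradient at $x$, by (G2) and \eqref{eq:F0}. Each near index has $[x^0/D-j]\le3$. Summing \eqref{eq:Fz} over the near indices gives
\begin{equation}\label{eq:exposed}
D\,\frac{\partial f}{\partial x^0}(x)\ge-\frac14+\mathbf 1\{\text{exposed}\}.
\end{equation}

\medskip\noindent\emph{Step 5: one window.}
Fix $t\ge\tau$ and let $Y=\sum_ia_ig_{t-i}$. The window meets at most $w$ consecutive blocks, and these use different groups. With probability at least $1/2$ they are all good; assume so. Give round $t-i$ the weight $a_i$. By \eqref{eq:tail}, among the last $\min\{\tau,w\}$ rounds either the quiet ones have total weight at least $W/4$, or the exposed ones have total weight at least $W/2$.

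Suppose that the first alternative holds, as it always does in case (a). These rounds meet at most $\tau/b+2\le15W/b$ blocks. Let $Q_\nu$ be the quiet weight they contribute in block $\nu$, and let $U_\nu$ be that block's unit vector. The $U_\nu$ are orthonormal, and $U_\nu$ is orthogonal to the gradients from every other block of the window. By \eqref{eq:quiet} and Cauchy--Schwarz,
\[
\frac{\|Y\|^2}{W^2}\ge\frac1{W^2}\sum_\nu\ip{Y}{U_\nu}^2\ge\frac{c_1^2}{W^2}\sum_\nu Q_\nu^2\ge\frac{c_1^2}{240}\cdot\frac bW .
\]
Under the second alternative we are in case (b). Then \eqref{eq:exposed} gives $DY^0\ge W/2-W/4$, so
\[
\frac{\|Y\|^2}{W^2}\ge\frac1{16D^2}.
\]
Take expectations and sum over the rounds $\tau\le t\le T$. There are at least $T/2$ of them, and both claims follow.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}

\begin{proof}
(i) With exact gradients, Algorithm~\ref{alg:ramp} is a $(\delta,0,1)$-learner. By Theorem~\ref{thm:ramp}, its expected regret is at most $CTG^2\big(1/W+(k/W)^{2/3}\big)$. Together with $\DLR\le TG^2$, this settles the case $r\le(W/k)^{1/3}$.

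For larger $r$, run Algorithm~\ref{alg:chain} with $z_t=0$ and
\[
\eta=\min\Big\{\frac{\delta}{2G},\ \frac M{G^2},\ \frac{R^2}{2MW}\Big\},\qquad N=\lceil\beta\eta W\rceil\le\lceil\beta MW/G^2\rceil .
\]
By Theorem~\ref{thm:chain} it is a $(\delta,R,N)$-learner. Since $M/\eta\le G^2(2k+1+2W/r^2)$, inequality \eqref{eq:reg} bounds its expected regret by $CTG^2\big((1+k)/W+r^{-2}\big)$. Again combine this with $\DLR\le TG^2$.

(ii) Apply Lemma~\ref{lem:hard}(a) with $D=1$ and $b=\min\{\lfloor k\rfloor+1,\tau\}$. This gives the lower bound
\begin{equation}\label{eq:lbA}
cTG^2\min\{1,(1+k)/W\},
\end{equation}
which suffices if $k>W$ or $r=\infty$. Otherwise, take
\[
b=\lceil(k^2W)^{1/3}\rceil\le\tau,\qquad D=r+(W/k)^{1/3}\ge1 .
\]
Then $r+(b-1)/k\le D$, and
\[
\frac bW\ge\Big(\frac kW\Big)^{2/3}\ge\frac1{D^2}\ge\frac14\min\Big\{\Big(\frac kW\Big)^{2/3},\frac1{r^2}\Big\}.
\]
Lemma~\ref{lem:hard}(b) therefore gives the lower bound $cTG^2\min\{(k/W)^{2/3},r^{-2}\}$. Take $d_0$ large enough for both applications of the lemma. The worst-case expected regret is then at least the average of this bound and \eqref{eq:lbA}, which proves (ii).
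\end{proof}

\end{document}
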